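\documentclass[conference]{IEEEtran}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\N}{{\cal N}}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}

\title{Loss and gain of randomness\\ by selection of given density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Passing to a subsequence may lower or raise the Kolmogorov complexity rate of a binary sequence.
For every \(p>0\) we determine all pairs of rates that a sequence and a subsequence of density \(p\) can have.
For \(1/2<p<1\), the least rate of such a subsequence of a weakly random (rate one) sequence is \((1-H(p))/p\), where \(H\) is the binary entropy.
For \(2/3<p<1\), the least rate of a sequence with a weakly random subsequence of density \(p\) is \(p-(1-p/2)H(p/(2-p))\).
In each of these two problems, all minimizers have the block frequencies of one explicit Markov chain.
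For normal numbers and Kamae entropy, in the same ranges of \(p\), the same two constants are the infima, but neither is attained.
\end{abstract}

\section{Introduction}
This paper concerns the amount of randomness that is lost or gained by selection.
Kamae's theorem and its algorithmic analogy tell us which selections lose nothing.
We ask what the other selections can do when only their density is prescribed, and we give an exact answer.

We denote by \(\Omega\) and \(S\) the sets of infinite and finite binary sequences.
For \(x,y\in\Omega\), the sequence \(x/y\) is what remains of \(x\) when every \(x_i\) with \(y_i=0\) is deleted.
Put \(x_i^j:=x_i\cdots x_j\) and
\[d(y):=\lim_n\frac1n\sum_{i=1}^n y_i,\qquad r(x):=\lim_n\frac1n K(x_1^n),\]
where \(K\) is prefix complexity \cite{LV}.
When we write the density \(d(y)\) or the rate \(r(x)\), we mean that the limit exists.
Following Takahashi \cite{Tak}, \(x\) is {\it weakly random} (for the uniform measure) if \(r(x)=1\).

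A {\it cluster measure} of \(x\) is a weak limit point of the empirical distributions of the first \(n\) shifts of \(x\).
If there is only one, \(x\) is {\it generic} for it.
The set \(\N\) of normal numbers consists of the sequences that are generic for the uniform measure.
The {\it Kamae entropy} \(h(x)\) is the supremum of the entropies \(h(\mu)\) of the cluster measures \(\mu\) of \(x\).

In Kamae \cite{Kamae} (see also Weiss \cite{Weiss}), it is proved that a sequence \(y\) of positive lower density satisfies \(x/y\in\N\) for all \(x\in\N\) exactly when \(h(y)=0\).
In Takahashi \cite{Tak}, an analogy is given for those \(y\) with \(d(y)>0\) and \(r(y)=\lim_n-\frac1n\log P(y_1^n)\) for some computable measure \(P\).
For such \(y\), we have \(r(y)=0\) exactly when, for every weakly random \(x\), the selected part of \(x_1^n\) has complexity rate one given \(y_1^n\).
Neither theorem says how simple \(x/y\) can be when the condition fails, or how complex \(x/y\) can be when \(x\) is simple.

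All logarithms have base 2. Let
\[B(a,b):=(a+b)\log(a+b)-a\log a-b\log b\]
and \(H(p):=B(p,1-p)\).
The function \(B\) is concave and homogeneous, it is strictly increasing in each variable when the other is positive, and it equals \(\log\binom{a+b}{a}\) up to a logarithmic term.
We put \(q:=1-p\) throughout, and define \(g(t)\in[1/2,1]\) by \(H(g(t))=t\).
We show (Proposition~\ref{region}) that for \(d(y)=p>1/2\) the possible values \(s=r(x)\) and \(t=r(x/y)\) in \([0,1]\) are exactly those with
\begin{equation}\label{main}
-B(p\,g(t),q)\ \leq\ s-pt\ \leq\ B(p,q).
\end{equation}
In particular, the least \(t\) for \(s=1\) and the least \(s\) for \(t=1\) are
\begin{align*}
\alpha(p)&:=(1-H(p))/p &&(p\geq 1/2),\\
\beta(p)&:=p-B(p/2,q) &&(p\geq 2/3).
\end{align*}
Let \(M_g\) be the stationary binary Markov measure that changes its symbol with probability \(g\) at each step.
For \(1/2<p<1\), we show that Markov block frequencies are forced at the corner \((1,\alpha(p))\), and whenever the left inequality is an equality with \(s>0\) (Proposition~\ref{rigid}).
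This leads to a difference between Kamae's setting and the algorithmic one.
When \(0<\alpha(p)<1\) (respectively \(0<\beta(p)<1\)), this constant is sharp in both settings, but it is attained only in the algorithmic one (Proposition~\ref{normal}).

In Greenberg, Miller, Shen and Westrick \cite{GMSW}, the corresponding question is studied for changing digits rather than deleting them, see also \cite{Goh}.
There the bound is symmetric in \(s\) and \(t\).
Like them, we build infinite sequences from finite codes.
The right inequality of (\ref{main}) comes from the count of supersequences in Chv\'atal and Sankoff \cite{CS}.
The classical bound on the number of subsequences \cite{HR} gives \(s-pt\geq-pH(q/p)\) for \(p\geq2/3\), which is not sharp when \(s>0\) and \(p<1\).

The closest work is Con, Doron and Ribeiro \cite{CDR}, where the capacity of list decoding from insertions is found by drawing codewords from \(M_{1-1/(2p)}\).
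Our Lemma~\ref{count}(ii) is a counting form of their Lemma~3.2, and our Lemma~\ref{codes}(ii) is a version of their Theorem~1.1; we include short proofs.
Thus the sharpness of the right inequality is essentially their theorem.
To our knowledge, the sharpness of the left inequality, the uniqueness of the Markov frequencies and the non-attainment for normal numbers are new.
The first of these rests on an optimal covering of the strings with a given number of runs by supersequences (Lemma~\ref{codes}(i)).
Coverings of all strings with a fixed number of deletions are studied in \cite{Lenz}.
For memoryless source coding, it is known that optimal codes imitate an optimal distribution \cite{WO}, and Proposition~\ref{rigid} is a statement of this kind.

\section{Results}
We write \(v\preceq u\) if the string \(v\) is a subsequence of \(u\).
For a symbol \(b\), let \(\bar b:=1-b\) and let \((b)^e\) be \(b\) repeated \(e\) times.
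For \(v\in\{0,1\}^m\) put \(v_0:=0\), and call \(j\in[1,m]\) a {\it change} if \(v_j\ne v_{j-1}\).
The set \(T_{m,F}\) of strings of length \(m\) with \(F\) changes has \(\binom mF\) elements.
For nonnegative integers \(e=(e_0,\ldots,e_m)\) let
\[\Phi(v,e):=(\bar v_0)^{e_0}\,v_1(\bar v_1)^{e_1}\cdots v_m(\bar v_m)^{e_m}.\]
Given \(v\), we can read off \(e_m,e_{m-1},\ldots\) from the right end of this string, so \(e\mapsto\Phi(v,e)\) is one-to-one.
In the next two lemmas, \(n=m+D\geq2\) and \(0\leq F\leq m\).

\begin{lem}\label{count}
(i) Every \(v\in\{0,1\}^m\) has exactly \(\sum_{i\leq D}\binom ni\) supersequences of length \(n\).\\
(ii) Every \(u\in\{0,1\}^n\) has at most \(\binom{F+D+1}{D}\) subsequences in \(T_{m,F}\).
\end{lem}
\noindent Proof)
(i) is \cite[Lemma 1]{CS}.

(ii) Embed \(v\in T_{m,F}\) in \(u\) as far to the right as possible.
Then \(u=u'\Phi(v,e)\) for some \(u'\) and some \(e\) with \(e_0=0\).
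Read the part after \(u'\) from left to right, remembering the last kept symbol, which is initially 0.
A symbol equal to the last kept one is always kept.
At every other symbol, record 1 if it is kept and 0 if it is deleted.
We call this record the {\it decision word}.
It has \(F\) ones and \(D-|u'|\) zeros, so together with \(u\) it determines \(|u'|\) and \(v\).
There are at most \(\sum_{i\leq D}\binom{F+i}{i}=\binom{F+D+1}{D}\) such words.
\qed

\begin{lem}\label{codes}
(i) There is \(A\subset\{0,1\}^n\) such that every \(v\in T_{m,F}\) is a subsequence of a member of \(A\), and
\[\log|A|\leq\max\Big\{0,\ \log\tbinom mF-\log\tbinom{F+D}{D}\Big\}+O(\log n).\]
(ii) If \(D\leq m\), there is \(C\subset\{0,1\}^m\) such that every \(u\in\{0,1\}^n\) has fewer than \(n+9\) subsequences in \(C\), and
\[\log|C|=n-\log\tbinom nD+O(\log n).\]
\end{lem}
\noindent Proof)
(i) Every \(v\in T_{m,F}\) embeds in the first \(F+2(m-F)\) symbols of \(1010\cdots\).
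So one string suffices if \(F\geq m-D\).

Let \(F<m-D\), \(v\in T_{m,F}\) and \(0\leq k\leq D\).
There are \(m-F\) indices \(j\in[0,m-1]\) with \(v_{j+1}=v_j\).
Consider the vectors \(e\) with sum \(D\) that are positive at exactly \(k\) of these indices.
After choosing the \(k\) indices, we distribute the remaining \(D-k\) units among them and the \(F+1\) indices not of this kind.
Hence the number of such \(e\) is
\[N_k:=\binom{m-F}{k}\binom{F+D}{D-k}.\]
They give distinct supersequences \(\Phi(v,e)\) of \(v\), all of which lie in \(R_k:=T_{n,F+2k}\cup T_{n,F+2k+1}\).
We have \(|R_k|=\binom{n+1}{F+2k+1}\leq(n+1)\binom{n}{F+2k}\).
Expanding the factorials gives
\[\frac{N_k}{\binom{n}{F+2k}}=\frac{\binom{F+D}{D}}{\binom mF}\,\pi_k,\qquad
\pi_k:=\frac{\binom{F+2k}{k}\binom{n-F-2k}{D-k}}{\binom nD}.\]
Take a uniformly random path from height 0 with \(m\) up steps and \(D\) down steps.
Then \(\pi_k\) is the probability that it is at height \(F\) at time \(F+2k\).
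The path ends at height \(m-D>F\), so \(\sum_k\pi_k\geq1\).
Fix \(k\) with \(\pi_k\geq1/(n+1)\); this choice does not depend on \(v\).
A uniformly random member of \(R_k\) contains any given \(v\in T_{m,F}\) with probability at least
\[\rho:=(n+1)^{-2}\tbinom{F+D}{D}\big/\tbinom mF.\]
Thus \(\lceil n/\rho\rceil\) independent samples all miss \(v\) with probability at most \(\exp(-n)<2^{-m}\), and some choice of the samples covers \(T_{m,F}\).

(ii) Take \(F=\lfloor(m-D)/2\rfloor\), and let \(C\) be a uniformly random subset of \(T_{m,F}\) of size \(\lceil\binom mF/\binom{F+D+1}{D}\rceil\).
This size is as required, because
\[\tbinom mF\big/\tbinom{F+D}{D}=\tbinom{n}{\lfloor n/2\rfloor}\big/\tbinom nD.\]
Let \(\rho\) be the fraction of \(T_{m,F}\) formed by the subsequences of a given \(u\).
By Lemma~\ref{count}(ii), \(|C|\rho\leq2\).
So \(C\) contains at least \(L:=n+9\) of them with probability at most \(\binom{|C|}{L}\rho^L\leq2^L/L!<2^{-n}\).
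Summing over \(u\) proves the claim.
\qed

We fix such sets by exhaustive search, so that they are computable from their integer parameters.
Let \(E\) be the set of strings of length \(n\) that have a subsequence in \(C\).
By Lemma~\ref{count}(i),
\begin{equation}\label{E}
|E|\geq|C|\tbinom nD/(n+9)=2^{n-O(\log n)}.
\end{equation}

\begin{prop}\label{region}
Let \(0<p\leq1\) and \(s,t\in[0,1]\). Then (i) and (ii) are equivalent:\\
(i) There are \(x,y\in\Omega\) with \(d(y)=p\), \(r(x)=s\) and \(r(x/y)=t\).\\
(ii) Either \(p\leq1/2\), or (\ref{main}) holds.
\end{prop}
\noindent Proof)\\
(i) \(\Rightarrow\) (ii)\\
Let \(p>1/2\), \(z:=x/y\), \(m:=\sum_{i\leq n}y_i\) and \(D:=n-m\), and let \(F\) be the number of changes of \(z_1^m\).
By Lemma~\ref{count} and the size of \(T_{m,F}\), we have
\begin{align}
K(x_1^n)&\leq K(z_1^m)+nH(p)+o(n),\label{k1}\\
K(z_1^m)&\leq K(x_1^n)+B(F,D)+o(n),\label{k2}\\
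K(z_1^m)&\leq mH(F/m)+o(n).\label{k3}
\end{align}
The right inequality of (\ref{main}) follows from (\ref{k1}).
From (\ref{k3}) we get \(\limsup F/m\leq g(t)\), and then (\ref{k2}) gives the left inequality.\\
(ii) \(\Rightarrow\) (i)\\
Call \((s,t)\) {\it realizable} if there are random strings \(V_n\preceq U_n\), of fixed lengths \(|U_n|=n\) and \(|V_n|=pn+o(n)\), such that uniformly over their possible values \(u\) and \(v\),
\begin{align*}
K(u)&\leq sn+o(n), & \Pr(U_n=u)&\leq2^{-sn+o(n)},\\
K(v)&\leq ptn+o(n), & \Pr(V_n=v)&\leq2^{-ptn+o(n)}.
\end{align*}
A realizable point satisfies (i).
To see this, take the pairs independently, put \(x=U_1U_2\cdots\), and let \(y\) mark an embedding of each \(V_n\) in \(U_n\).
Then \(d(y)=p\).
At the end \(N\) of a block, \(K(x_1^N)\leq sN+o(N)\), and every value of \(x_1^N\) has probability at most \(2^{-sN+o(N)}\).
Hence \(K(x_1^N)\leq(s-\epsilon)N\) has probability at most \(2^{-\epsilon N+o(N)}\).
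The blocks have length \(o(N)\), so the Borel--Cantelli lemma gives \(r(x)=s\) almost surely.
In the same way \(r(x/y)=t\) almost surely.

The realizable points form a convex set, since we can concatenate independent pairs of lengths \(\lfloor\lambda n\rfloor\) and \(n-\lfloor\lambda n\rfloor\).
With \(m=\lfloor pn\rfloor\) and \(n\) large, we realize the following points.

(a) \((\max\{0,pt-B(p\,g(t),q)\},\,t)\), for any \(t\in[0,1]\).
Let \(V_n\) be uniform on \(T_{m,F}\) with \(F=\lfloor g(t)m\rfloor\), and let \(U_n\) be the first member of \(A\) that contains it.
Lemma~\ref{codes}(i) bounds \(K(U_n)\), and Lemma~\ref{count}(ii) bounds \(\Pr(U_n=u)\).

(b) \((1,1)\). Let \(U_n\) be uniform and let \(V_n\) be its prefix.

(c) \((H(\max\{p,1/2\}),0)\). Let \(V_n=(0)^m\) and let \(U_n\) be uniform among its supersequences.

(d) \((1,\alpha(p))\), if \(p>1/2\).
Let \(U_n\) be uniform on \(E\) and let \(V_n\) be its first subsequence in \(C\).
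By (\ref{E}) and Lemma~\ref{count}(i), \(\Pr(V_n=v)\leq2^{-(1-H(p))n+o(n)}\).

If \(p\leq1/2\), then (a) is \((0,t)\), and (a)--(c) span the unit square.
If \(p>1/2\), then for each \(t\) the point (a) has the least \(s\) allowed by (ii).
The point with the greatest allowed \(s\), namely \(s=\min\{1,pt+H(p)\}\), lies on the segment from (c) to (d) or on the segment from (d) to (b).
Convexity completes the proof.
\qed

To describe the extremal sequences we use a standard consequence of incompressibility.

\begin{lem}\label{select}
Let \(0<\gamma<1\). Consider a sequence of pairs of strings \((w,\sigma)\) with \(N=|w|\to\infty\), \(\sum_iw_i=\gamma N+o(N)\) and \(K(w|\sigma)\geq NH(\gamma)-o(N)\).
Then for every computable \(\chi:S\times S\to\{0,1\}\),
\[\sum_{i\leq N}\chi(\sigma,w_1^{i-1})\,(w_i-\gamma)=o(N).\]
\end{lem}
\noindent Proof)
The value of \(\chi\) splits \(w\) into two subsequences, with lengths \(N_0,N_1\) and frequencies of ones \(\gamma_0,\gamma_1\).
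Together with \(\sigma\) they determine \(w\), so
\(K(w|\sigma)\leq N_0H(\gamma_0)+N_1H(\gamma_1)+o(N)\).
Since
\[H(\gamma')\leq H(\gamma)+H'(\gamma)(\gamma'-\gamma)-2(\gamma'-\gamma)^2,\]
we get \(N_1(\gamma_1-\gamma)^2=o(N)\), and hence \(N_1(\gamma_1-\gamma)=o(N)\).
\qed

In particular, weakly random sequences are normal.

\begin{prop}\label{rigid}
Let \(1/2<p<1\), \(d(y)=p\), \(r(x)=s\) and \(r(x/y)=t\).\\
(i) If \(s=1\) and \(t=\alpha(p)\), then \(x/y\) is generic for \(M_{1-1/(2p)}\).\\
(ii) If \(s>0\) and \(s-pt=-B(pg,q)\), where \(g=g(t)\), then \(x/y\) is generic for \(M_g\), and \(x\) is generic for \(M_f\) with \(f=pg/(2p-1)\).
\end{prop}
\noindent Proof)
Let \(z:=x/y\).
In each case we show that the block frequencies of one sequence arise from those of the other through a fixed random channel, and then we invert the channel.

(i) Embed \(z\) in \(x\) greedily from the left.
That is, put \(j(0):=0\), let \(w_i:=1\) if \(x_i=z_{j(i-1)+1}\) and \(w_i:=0\) otherwise, and put \(j(i):=j(i-1)+w_i\).
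Then \(j(n)\geq\sum_{i\leq n}y_i\), and \(x_1^n\) is computable from \(w_1^n\) and \(z_1^{j(n)+1}\).
So every limit point \(p'\) of \(j(n)/n\) satisfies \(p'\geq p\) and \(p't+H(p')\geq1\).
The function \(p't+H(p')\) is concave, exceeds 1 at \(p'=1/2\) and equals 1 at \(p'=p\).
Therefore \(j(n)/n\to p\).
For each fixed \(k\geq1\) it follows that
\[K(w_1^n\,|\,z_1^{j(n)+k})\geq n-ptn-o(n)=nH(p)-o(n).\]

For \(a\in\{0,1\}^k\) and \(c\in S\), let \(Q_n(a,c)\) count the \(i<n\) such that \(z_{j(i)+1}^{j(i)+k}=a\) and \(w_{i+1}^{i+|c|}=c\).
Let \(Q_n(a)\) be this count for empty \(c\).
Applying Lemma~\ref{select} once for each symbol of \(c\), we obtain
\[Q_n(a,c)=p^{l}q^{|c|-l}Q_n(a)+o(n),\]
where \(l\) is the number of ones in \(c\).
Let \(\nu\) be a cluster measure of \(z\).
Restrict \(n\) to a sequence along which the block frequencies of \(z_1^{j(n)}\) tend to \(\nu\).
Then \(Q_n(a,1)=p\nu(a)n+o(n)\), and so \(Q_n(a)=\nu(a)n+o(n)\).

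Given \(a\), the block \(x_{i+1}^{i+k}\) equals a prescribed \(u\in\{0,1\}^k\) for exactly one \(c\in\{0,1\}^k\).
The number of ones in this \(c\) is the length \(l(a,u)\) of the longest prefix of \(a\) that is a subsequence of \(u\).
Since \(x\) is normal,
\begin{align}
2^{-k}&=\sum_{|a|=k}\nu(a)\,p^{l(a,u)}q^{k-l(a,u)}\label{tri}\\
&=q^k\Big(1+\big(1-\tfrac qp\big)\sum_{a\preceq u,\ |a|\geq1}\big(\tfrac pq\big)^{|a|}\nu(a)\Big).\notag
\end{align}
The last sum is over distinct strings \(a\), and it comes from writing \((p/q)^{l}\) as a telescoping sum.
Its only term of length \(k\) is \(a=u\), and \(p\neq q\).
By induction on \(k\), the equations (\ref{tri}) have at most one solution \(\nu\).

It remains to show that \(M_{1-1/(2p)}\) is a solution.
Draw \(z\) from this measure, draw an independent Bernoulli(\(p\)) sequence \(w\), and build \(x\) from them.
Call \(z_{j(i-1)+1}\) the pending symbol at time \(i\).
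Suppose that it is uniform given \(x_1^{i-1}\), as it is for \(i=1\).
Then, given \(x_1^{i-1}\), the symbol \(x_i\) is uniform and independent of \(w_i\).
The next pending symbol equals \(x_i\) exactly when \(w_i=1\) and \(z\) repeats its symbol.
Given \(x_1^i\), this has probability \(p\cdot\frac1{2p}=\frac12\).
By induction \(x\) is uniformly distributed, which is (\ref{tri}).

(ii) From \(B(pg,p(1-g))=pt>B(pg,q)\) we get \(q<p(1-g)\leq pg\).
Hence \(g<1\), \(0<f<1\), and
\[\theta:=\frac{q}{pg+q}<\frac12.\]
Put \(\gamma:=1-\theta\).
Let \(m,D,F\) be as in (\ref{k1})--(\ref{k3}).
For each \(n\), embed \(z_1^m\) in \(x_1^n\) as in the proof of Lemma~\ref{count}(ii), with discarded prefix \(u'\) and decision word \(w\).
Let \(\sigma\) encode \(x_1^n\) and \(|u'|\).
Since \(w\) and \(\sigma\) determine \(z_1^m\),
\[nB(pg,q)-o(n)\leq K(w|\sigma)\leq B(F,D-|u'|)+o(n).\]
We know that \(F\leq pgn+o(n)\) and \(D=qn+o(n)\).
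By the strict monotonicity of \(B\), it follows that \(F=pgn+o(n)\) and \(|u'|=o(n)\).
So Lemma~\ref{select} applies to \((w,\sigma)\) with parameter \(\gamma\).

The lemma also applies, with parameter \(g\) and no side information, to the word that indicates the changes of \(z_1^m\).
Hence under any cluster measure of \(z\), every block is followed by a change with probability \(g\).
Thus \(z\) is generic for \(M_g\).

Let \(\mu\) be a cluster measure of \(x\).
Restrict \(n\) to a sequence that yields \(\mu\), and along which the empirical distribution of \(x_ix_{i+1}\cdots\), over the \(m\) kept positions \(i\), tends to a measure \(\mu^+\).
Consider the following {\it random rule}: keep the first symbol, keep every symbol equal to the last kept one, and keep any other symbol with probability \(\gamma\).
Fix a string \(a\), and look at the kept positions where \(a\) begins.
Whether a decision is due at a given offset from such a position is determined by \(\sigma\) and the earlier decisions.
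Applying Lemma~\ref{select} to the successive offsets, we obtain:

\((*)\) Among the kept positions, the limiting frequency of those where \(a\) begins, with a prescribed pattern of kept and deleted symbols on an initial part of \(a\), is \(\mu^+(a)\) times the probability of that pattern under the random rule.

Let \(\ell^1(S)\) be the Banach algebra with basis \([a]\), \(a\in S\), and product \([a][a']=[aa']\).
We regard \(\mu^+\) as the bounded linear functional \([a]\mapsto\mu^+(a)\).
For a symbol \(b\) let
\[G_b:=\sum_{e\geq0}\theta^e\,[\,b(\bar b)^e\,].\]
We claim that for all symbols \(b_0,\ldots,b_k\),
\begin{equation}\label{chan}
M_g(b_0\cdots b_k)=\gamma^{l}\,\mu^+\big(G_{b_0}\cdots G_{b_{k-1}}[b_k]\big),
\end{equation}
where \(l\) counts the \(i\in[1,k]\) with \(b_i\ne b_{i-1}\).
Classify the occurrences of \(b_0\cdots b_k\) in \(z\) by the numbers of deleted symbols between consecutive kept ones.
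Then \((*)\) and Fatou's lemma give \(\geq\) in (\ref{chan}).
The right side is the probability that the random rule, with input law \(\mu^+\), first keeps \(b_0\cdots b_k\).
So both sides sum to 1, and equality holds.

Divide (\ref{chan}) by \(\gamma^l\) and sum over \(b_k\).
This determines \(\mu^+\) on every nonempty product of \(G_0\) and \(G_1\).
Now \([b]=G_b-\theta G_b[\bar b]\) and \(\|\theta G_b\|=\theta/(1-\theta)<1\), so
\[[b]=G_b-\theta G_bG_{\bar b}+\theta^2G_bG_{\bar b}G_b-\cdots\]
in \(\ell^1(S)\).
The closed span of these products is a subalgebra, and therefore it contains \([a]\) for every nonempty \(a\).
Thus at most one probability measure \(\mu^+\) satisfies (\ref{chan}).

With input law \(M_f\), the kept symbols form a symmetric Markov chain with a uniform first symbol, by the strong Markov property.
Its probability of change is
\[\sum_{e\geq0}f(1-f)^e\theta^e\gamma=\frac{f\gamma}{\gamma+\theta f}=g.\]
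Hence \(\mu^+=M_f\).

Finally, count the occurrences in \(x\) of a nonempty string \(a\).
Those that begin at a kept position have limiting frequency \(pM_f(a)\).
By \((*)\), those that begin at the \(e\)-th consecutive deleted position after a kept one have limiting frequency \(p\,\theta^ef(1-f)^{e-1}M_f(a)\).
Summing over \(e\geq1\), we obtain
\[\mu(a)\geq p\Big(1+\frac{\theta f}{\gamma+\theta f}\Big)M_f(a)=M_f(a),\]
since \(\theta f/(\gamma+\theta f)=q/p\).
Both are probability measures, so \(\mu=M_f\).
\qed

We now return to normal numbers.

\begin{prop}\label{normal}
(i) Let \(1/2<p<1\) and \(x\in\N\). Then
\[\inf\{h(x/y)\mid d(y)=p\}=\alpha(p),\]
and the infimum is not attained.
If \(x\) is weakly random, there is \(y\) with \(d(y)=p\) and \(r(x/y)=\alpha(p)\).\\
(ii) Let \(2/3<p<1\) and \(z\in\N\). Then
\[\inf\{h(x)\mid \exists y\ d(y)=p,\ x/y=z\}=\beta(p),\]
and the infimum is not attained.
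If \(z\) is weakly random, there are \(x,y\) with \(d(y)=p\), \(x/y=z\) and \(r(x)=\beta(p)\).
\end{prop}
\noindent Proof)
We first prove the strict lower bounds.
Let \(d(y)=p\), and let \(\lambda\) be a cluster measure on \(\Omega^2\) of the pair \((x,y)\), with coordinates \((X,Y)\).
The law \(\mu\) of \(X\) is a cluster measure of \(x\).
Given \(Y_1=1\), the sequence \(Y\) has infinitely many ones almost surely, by recurrence, and \((X,Y)\mapsto X/Y\) is continuous at such points.
So the law \(\nu\) of \(X/Y\) given \(Y_1=1\) is a cluster measure of \(x/y\).

Let \(\lambda=\int\lambda_\omega\,d\omega\) be the ergodic decomposition, and put \(p_\omega:=\lambda_\omega(Y_1=1)\).
Define \(\mu_\omega\), and \(\nu_\omega\) when \(p_\omega>0\), from \(\lambda_\omega\) as above.
Both are ergodic, the latter as a factor of the induced transformation.
We have \(\int p_\omega\,d\omega=p\), and since entropy is affine,
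\[h(\mu)=\int h(\mu_\omega)\,d\omega,\qquad p\,h(\nu)=\int p_\omega h(\nu_\omega)\,d\omega.\]
Let \(p_\omega>0\).
By the ergodic theorem and Brudno's theorem \cite{Brudno}, for almost every pair under \(\lambda_\omega(\cdot\,|Y_1=1)\) we have \(d(Y)=p_\omega\), the sequences \(X\) and \(X/Y\) are generic for \(\mu_\omega\) and \(\nu_\omega\), and their rates are \(h(\mu_\omega)\) and \(h(\nu_\omega)\).
We apply Propositions~\ref{region} and \ref{rigid} to such a pair.

In case (i), \(\mu\) is uniform, and hence so is almost every \(\mu_\omega\).
Proposition~\ref{region} gives
\[p_\omega h(\nu_\omega)\geq1-H(\max\{p_\omega,1/2\}).\]
The right side is convex in \(p_\omega\), and strictly convex near \(p\).
By Jensen's inequality \(h(\nu)\geq\alpha(p)\), and equality requires \(p_\omega=p\) and \(h(\nu_\omega)=\alpha(p)\) for almost every \(\omega\).
In that case \(\nu_\omega=M_{1-1/(2p)}\) by Proposition~\ref{rigid}(i).
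But this measure has entropy
\[H\Big(\frac1{2p}\Big)=\alpha(p)+\frac{H(2p-1)}{2p}>\alpha(p).\]
Therefore \(h(x/y)\geq h(\nu)>\alpha(p)\).

In case (ii), \(\nu_\omega\) is uniform for almost every \(\omega\) with \(p_\omega>0\), so
\[h(\mu_\omega)\geq\max\{0,\ p_\omega-B(p_\omega/2,1-p_\omega)\}.\]
The right side vanishes for \(p_\omega\leq2/3\). It is again convex, and strictly convex near \(p\).
So \(h(\mu)\geq\beta(p)\).
By Proposition~\ref{rigid}(ii), equality requires that almost every \(\mu_\omega\) has entropy \(\beta(p)\) and equals \(M_f\) with \(f=p/(4p-2)\).
But \(B(p/2,\cdot)\) is concave and vanishes at 0, so it is subadditive, and
\begin{align*}
\beta(p)&=B(p/2,p/2)-B(p/2,q)\\
&\leq B(p/2,p/2-q)=(2p-1)H(f)<H(f).
\end{align*}
Therefore \(h(x)\geq h(\mu)>\beta(p)\).

Next we approach the infima.
Suppose that a sequence is cut into words of bounded length, and that a fixed prefix code for these words uses asymptotically at most \(\rho\) bits per symbol.
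Then its Kamae entropy is at most \(\rho\).
Indeed, a window of length \(L\) is described by an offset and the codewords of the words that meet it, which takes at most \(\rho L+O(1)\) bits on average.
We also use the classical fact that the non-overlapping blocks of any fixed length in a normal number are equidistributed.

For (i), let \(n\) be large and \(m=\lceil pn\rceil\).
By (\ref{E}) and the bounded differences inequality \cite{McD}, a fraction \(1-o(1)\) of \(\{0,1\}^n\) lies within Hamming distance \(n^{2/3}\) of \(E\).
Call these strings good.
Each has a subsequence in the \(n^{2/3}\)-neighborhood \(C^*\) of \(C\), and \(\log|C^*|=(1-H(p))n+o(n)\).
Cut \(x\) into blocks of length \(n\).
Select a member of \(C^*\) from each good block, and the first \(m\) symbols from each other block.
Then drop the last selected symbol in a set of blocks of density \(m-pn\), so that \(d(y)=p\).
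We code each selected word by two flag bits, followed by an index in \(C^*\) or by the word itself.
This gives \(h(x/y)\leq\alpha(p)+o(1)\) as \(n\to\infty\).

For (ii), cut \(z\) into blocks of large length \(m\), and let \(n=\lfloor m/p\rfloor\).
Call a block good if its number \(F\) of changes satisfies \(|F-m/2|\leq m^{2/3}\).
The good blocks have frequency \(1-o(1)\).
The union \(A^*\) of the sets \(A\) over these \(F\) has \(\log|A^*|\leq\beta(p)n+o(n)\).
Replace each good block by a supersequence in \(A^*\), and pad each other block with zeros to length \(n\).
Then append one more 0 to a set of blocks of density \(m/p-n\).
The resulting \(x\) contains \(z\) with density \(p\), and the same coding gives \(h(x)\leq\beta(p)+o(1)\).

Finally, let the given sequence be weakly random.
In either construction, increase the block length by one from time to time, at positions that are multiples of both lengths.
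By normality, if this is done slowly enough, the blocks that are not good occupy a set of density zero, and each block is negligible compared with its position.
The parameters of a block cost \(O(\log n)\) bits.
So \(d(y)=p\), and the upper complexity rate of the constructed sequence is at most \(\alpha(p)\) in (i) and at most \(\beta(p)\) in (ii).
The matching bounds on the lower rate are (\ref{k1}), and (\ref{k2}) with \(F=m/2+o(m)\).
\qed

In \cite{Kamae,Tak} the selection \(y\) is given and \(x\) varies.
The next proposition shows that the greatest loss occurs for every \(y\) whose rate is maximal for its density.

\begin{prop}\label{given}
Let \(1/2<p<1\) and \(d(y)=p\), and suppose that \(r(y)\) exists.
Then there is \(x\) with \(r(x)=r(y)+1-H(p)\) and \(r(x/y)=\alpha(p)\).
In particular, \(x\) is weakly random if \(r(y)=H(p)\).
\end{prop}
\noindent Proof)
Let \(\epsilon(N):=\sup_{n\geq N}|\frac1n\sum_{i\leq n}y_i-p|\).
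Cut \(y\) at the positions \(N_0=1\), \(N_{k+1}=N_k+n_k\), where
\[n_k:=\big\lceil N_k\sqrt{\epsilon(N_k)+1/N_k}\,\big\rceil.\]
Then \(n_k\to\infty\), \(n_k=o(N_k)\), and the \(k\)-th block has \(m_k=pn_k+o(n_k)\) ones.
For all large \(k\), choose \(V_k\) independently and uniformly from the set \(C\) with parameters \(n_k,m_k\).
Let the \(k\)-th block of \(x\) be \(\Phi(V_k,e)\), where \(e\) lists the numbers of zeros before, between and after the ones of the \(k\)-th block of \(y\).
Then \(y\) selects \(V_k\) from this block.
The initial part of \(x\) is arbitrary.

By Lemma~\ref{codes}(ii), the block of \(x\) and \(O(\log n_k)\) further bits determine \(V_k\), and hence also \(e\) and the block of \(y\).
Let \(N\) be the end of a block and let \(v\) be the selected part of \(x_1^N\).
By symmetry of information,
\[K(x_1^N)=K(y_1^N)+K(v|y_1^N)+o(N).\]
As in the proof of Proposition~\ref{region}, almost surely both \(K(v)\) and \(K(v|y_1^N)\) equal \((1-H(p))N+o(N)\).
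This gives both rates.
\qed

\begin{example}
Let \(y\) be Martin-L\"of random for the Bernoulli measure with a computable parameter \(p\in(1/2,1)\).
Then \(y\) satisfies the hypothesis of \cite{Tak}, with \(r(y)=H(p)>0\).
By Propositions~\ref{region} and \ref{given}, the least value of \(r(x/y)\) over weakly random \(x\) is \(\alpha(p)\).
It is attained even by a Martin-L\"of random \(x\).
Indeed, every weakly random sequence differs from a Martin-L\"of random one on a set of density zero \cite[Theorem 1.7]{GMSW}, and such a modification does not affect \(r(x/y)\).
\end{example}

\begin{example}
Let \(p=3/4\).
By deleting a quarter of the digits of a weakly random sequence we can lower its rate to \(\alpha(3/4)=0.251\ldots\), and no further.
Every subsequence that achieves this is generic for \(M_{1/3}\), so its Kamae entropy is \(0.918\ldots\).
In the other direction, the least rate of a sequence that becomes weakly random when a quarter of its digits are deleted is \(\beta(3/4)=0.143\ldots\), whereas the bound from \cite{HR} is \(0.061\ldots\).
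Every sequence that achieves this is generic for \(M_{3/4}\), so its Kamae entropy is \(0.811\ldots\).
\end{example}

\end{document}
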